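# Feedback and Unrestricted Weights in Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Model averaging with unrestricted weights aims at the best linear combination of several least squares fits computed from one sample. Zhu and Zou (2023) established consistency for this target under independent sampling and asked about dependent data. We study the case in which the errors are independent and standard Gaussian, the $K$ covariates may react to past observations, and the sample Gram matrix is within $\delta$ of the identity. For three fixed candidate models, an excess risk of order $1/n$ is attainable without feedback. With unknown one-period feedback, every estimator has worst-case excess risk at least $K/n$, however small $\delta$ is. Hence the largest model is minimax, with the exact constant, as $\delta\to0$. When the feedback rule is known, an excess risk of $o(K/n)$ can be guaranteed if and only if $\delta\sqrt K\to0$. We also find the optimal rate under an eigenvalue condition on the candidates, and show that weights in the simplex require only $\delta\to0$.

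## 1. Introduction

Least squares model averaging combines the fits of $M$ regression models with weights chosen from the data. Much of its theory, beginning with Hansen (2007) and Hansen and Racine (2012), keeps the weights in the simplex. Zhu and Zou (2023) removed this restriction and added a ridge penalty to the Mallows and jackknife criteria. Their benchmark is the weight vector in $\mathbb R^M$ that predicts best given the realized fits. For $n$ independent and identically distributed observations with $K$ covariates, they bounded the excess risk by $O(n^{-1/2}K^{7/2}M^{7/2})$.

Aggregation theory suggests that $K$ should not appear in such a bound. For deterministic candidates, the optimal rate with unrestricted weights is $M/n$ (Tsybakov, 2003). In fixed designs, Bellec (2018) showed that fitting affine candidates on the same sample does not raise the cost of competing with the best candidate. Peng (2026) obtained the corresponding result for the best convex combination and, under a stable rank condition, for the best linear combination. For dependent data, asymptotic optimality on the simplex has been proved by Zhang et al. (2013) and Cheng et al. (2015), among others.

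In time series and sequential experiments, future covariates often depend on past outcomes. Lai and Wei (1982) showed that, in fixed dimension, least squares retains its usual limiting distribution if the Gram matrix is asymptotically deterministic. Mikusheva and Sølvsten (2024) showed that one-period feedback can seriously bias least squares when there are many regressors. Khamaru et al. (2021) proved dimension-dependent lower bounds for estimating a fixed linear functional from adaptively collected data; see also Lin et al. (2023). These works do not treat weight choice. To our knowledge, no lower bound above the classical aggregation rates is available for averaging least squares fits in a correctly specified Gaussian model with a nearly deterministic Gram matrix.

We prove such lower bounds, together with upper bounds that show when they cease to hold. First, an arbitrarily weak unknown feedback raises the minimax excess risk for three candidates from $O(1/n)$ to $K/n$, the entire estimation error of the largest model. Second, the order $K/n$ persists under a completely known feedback rule, as long as the Gram matrix may fluctuate by order $K^{-1/2}$, and this threshold is sharp. Third, we quantify the protection given by the eigenvalue condition of Zhu and Zou and by the simplex constraint. The lower bounds apply to every weight criterion, so no choice of penalty or tuning parameter avoids them.

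Several ingredients have earlier sources. The first construction uses masks that cancel in a sum, as in secure summation (Chaum, 1988). The second uses a code to create an uncertain posterior, an idea used by Elder (2016) in adaptive data analysis. It combines this with the isoperimetric analysis of decoding of Tillich and Zémor (2004) and with posterior stopping, which is familiar from feedback coding (Burnashev, 1976).

Section 2 gives the framework and two benchmarks. Section 3 states the main results and describes the feedback rule. Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Consistency and Feedback in Model Averaging

### 2.1. Model Averaging

The sample $S$ consists of $z_i=(y_i,x_i')'$, $i=1,\dots,n$, where
$$
y_i=x_i'\theta+e_i,\qquad \theta\in\mathbb R^K .
$$
Let $X$ be the design matrix and $\hat\Sigma=X'X/n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $c,C,C_0,C_1$ are positive universal constants. The error variance is known and is normalized to one.

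**Assumption 1.** For each $i$, $e_i\sim N(0,1)$ is independent of $(z_1,\dots,z_{i-1},x_i)$.

**Assumption 2.** $\|\hat\Sigma-I\|\le\delta$ a.s., where $0<\delta\le1/2$.

A candidate model is a fixed subset of the covariates. Let $\hat\theta_m\in\mathbb R^K$ be the least squares estimator of model $m$, with zeros in the omitted positions. As in Zhu and Zou (2023), model $M$ contains all covariates. Write $\hat\theta=\hat\theta_M$ and $\hat\theta(w)=\sum_m w_m\hat\theta_m$.

The test point $z^*$ is independent of $S$, follows the same regression equation, and has $E(x^*x^{*\prime})=I$. The prediction risk is therefore
$$
F(w,S)=E_{z^*}\{y^*-x^{*\prime}\hat\theta(w)\}^2=1+\|\hat\theta(w)-\theta\|^2 .
$$
The weight space $W$ is either $\mathbb R^M$ or the simplex $W^0$. Our lower bounds use the two collections
$$
\mathcal M_2=\big\{\{1,\dots,K-1\},\ \{1,\dots,K\}\big\},\qquad
\mathcal M_3=\big\{\{1,\dots,K-1\},\ \{K\},\ \{1,\dots,K\}\big\}.
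$$

### 2.2. Related Concepts

**Definition 1 (Regret).** The regret of a weight rule $\hat w$ is $F(\hat w,S)-\inf_{w\in W}F(w,S)$. For a family $\mathcal P$ of laws of $S$ and a collection $\mathcal M$, the minimax regret is
$$
\mathcal R(\mathcal P,\mathcal M,W)=\inf_{\hat w}\sup_{P\in\mathcal P}E_P\Big[F(\hat w,S)-\inf_{w\in W}F(w,S)\Big].
$$

This is the best rate of consistency, in the sense of Definition 1 of Zhu and Zou (2023), that can hold uniformly over $\mathcal P$.

**Definition 2 (Unknown feedback and no feedback).** $\mathcal P_\delta$ is the family of all laws satisfying Assumptions 1 and 2. $\mathcal P_\delta^{\rm ex}$ is the subfamily in which $X$ is independent of $(e_1,\dots,e_n)$.

**Definition 3 (Known feedback).** A feedback rule $\mathcal A$ specifies the conditional law of each $x_i$ given $z_1,\dots,z_{i-1}$, without reference to $\theta$. It generates a family $\mathcal P(\mathcal A)=\{P_\theta:\theta\in\mathbb R^K\}$. The rule is $\delta$-stable if $\mathcal P(\mathcal A)\subset\mathcal P_\delta$.

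In $\mathcal P(\mathcal A)$ the only unknown is $\theta$, and the weight rule may be tailored to $\mathcal A$.

### 2.3. Two Benchmarks

**Theorem 2.1.**

(a) For every law in $\mathcal P_\delta$, every collection and either weight space, putting all weight on the largest model gives expected regret at most
$$
E\|\hat\theta-\theta\|^2\le\frac{1+\delta}{(1-\delta)^2}\,\frac Kn .
$$

(b) For $M=2,3$, $\ \mathcal R(\mathcal P_\delta^{\rm ex},\mathcal M_M,\mathbb R^M)\le C/n$.

Thus the rate $K/n$ requires no averaging at all. Without feedback, a rule of the James and Stein (1961) type removes the factor $K$.

## 3. Limits of Model Averaging under Feedback

### 3.1. Unknown Feedback

The first lower bound covers all estimators of $\theta$, including those outside the span of the candidates.

**Theorem 3.1.** Let $K\ge2$, $n\ge2K$ and $0<\delta\le1/2$. For the collection $\mathcal M_3$,
$$
\inf_{\tilde\theta}\sup_{P\in\mathcal P_\delta}E_P\Big[\|\tilde\theta-\theta\|^2-\inf_{w\in\mathbb R^3}\|\hat\theta(w)-\theta\|^2\Big]\ge\frac Kn .
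$$
The supremum may be restricted to samples made of independent blocks of at most two consecutive observations. In particular,
$$
\frac Kn\le\mathcal R(\mathcal P_\delta,\mathcal M_3,\mathbb R^3)\le\frac{1+\delta}{(1-\delta)^2}\,\frac Kn .
$$

In the construction, the omitted-variable bias of the first model is proportional to the estimation error, with an unknown sign. The span of the three fits then contains $\theta$ up to an arbitrarily small error. The data, however, give almost no information about the sign needed to reach that point.

The following corollary shows that the phenomenon remains when every observation has the distribution of the test point.

**Corollary 3.1.** Let $K\ge2$ and $n\ge8K$. Let $\mathcal P_\delta^{\rm st}\subset\mathcal P_\delta$ consist of the laws under which $S$ is a segment of a strictly stationary process with $E(x_ix_i')=I$. Then $\mathcal R(\mathcal P_\delta^{\rm st},\mathcal M_3,\mathbb R^3)\ge K/(4n)$.

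### 3.2. Known Feedback

A known feedback rule cannot hide a sign or use the unobserved errors. In that case the size of $\delta$ matters.

**Theorem 3.2.**

(a) If $K\ge24$ and $n\ge C_0K$, there is a $\delta$-stable rule $\mathcal A$ such that
$$
\mathcal R(\mathcal P(\mathcal A),\mathcal M_3,\mathbb R^3)\ge c\,\min\{1,\delta^2K\}\,\frac Kn .
$$

(b) For every $\delta$-stable rule $\mathcal A$ and every collection $\mathcal M$ of $M$ models,
$$
\mathcal R(\mathcal P(\mathcal A),\mathcal M,\mathbb R^M)\le C\Big\{(\delta^2K)^{1/4}+M^{1/2}K^{-1/4}\Big\}\frac Kn .
$$

Let $K\to\infty$ with $n\ge C_0K$. For $\mathcal M_3$, regret $o(K/n)$ can be guaranteed under every known $\delta$-stable rule if and only if $\delta\sqrt K\to0$. Convergence of the Gram matrix in operator norm is not sufficient.

### 3.3. The Eigenvalue Condition and the Simplex

Assumption 3 of Zhu and Zou (2023) bounds from below the smallest eigenvalue of the Gram matrix of the candidate predictors. We use its noiseless counterpart. Let $Q_m$ be the coordinate projection onto the covariates omitted by model $m$, and let $\Theta$ be the matrix with columns $(I-Q_m)\theta$. For a family $\mathcal P$, write $\mathcal P^\kappa$ for the subfamily in which
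$$
\|\theta\|\le5,\qquad \lambda_{\min}(\Theta'\Theta)\ge\kappa .
$$

**Theorem 3.3.** Let $K\ge24$, $n\ge C_0K$, $0<\kappa\le1/4$ and $\delta^2\ge\max\{1/K,K/n\}$.

(a) There is a $\delta$-stable rule $\mathcal A$ such that
$$
\mathcal R(\mathcal P(\mathcal A)^\kappa,\mathcal M_2,\mathbb R^2)\ge c\,\min\Big\{1,\frac{\delta^2}{\kappa}\Big\}\frac Kn .
$$

(b) For every collection of $M$ models and every law in $\mathcal P_\delta^\kappa$, the largest model has expected regret at most $C\min\{1,M\delta^2/\kappa\}K/n$.

For fixed $M$ the two bounds have the same order. The lower bound needs only two nested models that differ by one covariate. Our last result concerns the simplex.

**Theorem 3.4.**

(a) Let $\hat w$ minimize the Mallows criterion $\|y-X\hat\theta(w)\|^2+2\sum_m w_mk_m$ over $W^0$, where $k_m$ is the size of model $m$. For every collection and every law in $\mathcal P_\delta$, its expected regret is at most $CM(\delta+K^{-1/2})K/n$.

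(b) If $K\ge24$, $n\ge C_0K$ and $\delta^2\ge1/K$, there is a $\delta$-stable rule $\mathcal A$ such that $\mathcal R(\mathcal P(\mathcal A),\mathcal M_2,W^0)\ge c\,\delta^2K/n$.

Table 1 collects the conclusions.

**Table 1.** When regret $o(K/n)$ can be guaranteed, as $K\to\infty$ with $n\ge C_0K$.

| Weights and candidates | Feedback | Condition |
|---|---|---|
| Unrestricted, $\mathcal M_3$ | None | Always |
| Unrestricted, $\mathcal M_3$ | Known | If and only if $\delta\sqrt K\to0$ |
| Unrestricted, $\mathcal M_3$ | Unknown | Never |
| Unrestricted, $\mathcal M_2$, under the conditions of Theorem 3.3 | Known or unknown | If and only if $\delta^2/\kappa\to0$ |
| Simplex, $\mathcal M_2$ | Known or unknown | If and only if $\delta\to0$ |

### 3.4. A Feedback Rule Based on Posterior Stopping

One rule gives the lower bounds in Theorems 3.2–3.4. Put $d=K-1$, write $\theta=(\beta',t)'$ with $\beta\in\mathbb R^d$, and let $\iota_j$ be the $j$-th coordinate vector. Set
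$$
N=\Big\lfloor\frac n{3d}\Big\rfloor,\qquad \epsilon=\frac\delta4,\qquad h=\min\{\epsilon,d^{-1/2}\},\qquad \rho=\frac{h\sqrt d}{216}.
$$

Lemma 3 supplies a code $\mathcal C\subset\{-1,1\}^d$ and a number $a\in[1/4,4]$. Given a fixed $\beta^0$ with $\|\beta^0\|\le2$, consider the prior
$$
\beta=\beta^0+a\omega/\sqrt n,\qquad \omega\text{ uniform on }\mathcal C,\qquad t\text{ uniform on }[1,3],\tag{1}
$$
with $\omega$ and $t$ independent. The posterior probabilities below are computed under (1). They are functions of the observed data, so the rule is defined for every $\theta$.

**Algorithm 1.**

1. For each $j\le d$, take $N$ observations at $x=(n/N)^{1/2}\iota_j$.
2. Reserve $dN$ observations at $x=(nh/N)^{1/2}\iota_j$, with $j$ cycling through $1,\dots,d$. Let $\pi_i$ be the posterior of $\omega$ after $i$ of them, and put $p_i=\max_\omega\pi_i(\omega)$. Stop at the first $T\ge0$ with $p_T\in[\rho,1-\rho]$, or at $T=dN$ if there is none. Set $x=0$ for the unused observations.
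3. Let $\hat\omega$ maximize $\pi_T$, with a fixed convention for ties, and put $v=\hat\omega/\sqrt d$. Draw a uniform sign $\xi$. Take the remaining $n_3=n-2dN$ observations at $x=(n/n_3)^{1/2}(\xi\epsilon v',1)'$.

Step 2 tries to stop while the posterior is divided between one codeword and distant alternatives. Step 3 places the uncertain direction in the omitted-variable bias. The resulting Gram matrix is
$$
\hat\Sigma=\begin{pmatrix}\Gamma+\epsilon^2vv'&\xi\epsilon v\\ \xi\epsilon v'&1\end{pmatrix},\tag{2}
$$
where $\Gamma$ is diagonal with entries in $[1,1+h]$. Hence $\|\hat\Sigma-I\|\le h+\epsilon^2+\epsilon\le\delta$, and the rule is $\delta$-stable. It also satisfies $\|x_i\|^2\le6K$.

## 4. Concluding Remarks

Under feedback, the factor $K$ cannot in general be removed from the rate of consistency for unrestricted weights. For $\mathcal M_3$ and $n\ge2K$, a uniformly consistent rule over $\mathcal P_\delta$ exists if and only if $K/n\to0$. In contrast, regret $O(1/n)$ is attainable without feedback, and Mallows averaging on the simplex has regret $o(K/n)$ whenever $K\to\infty$ and $\delta\to0$.

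The lower bounds do not cover independent and identically distributed samples. The short-memory example is nonstationary and has very large oracle weights, while the stationary example is periodic. Stationary, rapidly mixing data therefore remain open. We have not determined the exact order of the regret below the threshold in Theorem 3.2, or the exact power of $\delta$ in Theorem 3.4. Finally, the rule in Theorem 3.2(b) comes from a minimax theorem, and an explicit version would be useful.

## Appendix A. Lemmas and Proofs

Throughout, $G$ denotes a standard normal vector independent of all other variables. Put
$$
\eta=\hat\theta-\theta,\qquad \zeta=X'e/n=\hat\Sigma\eta,\qquad Z=\sqrt n\,\zeta .
$$
Assumption 2 gives $\|\eta\|\le\|\zeta\|/(1-\delta)$ and $\|\eta-\zeta\|\le\delta\|\eta\|$. Let $V$ be the span of $\hat\theta_1,\dots,\hat\theta_M$, and let $\Pi$ be the orthogonal projection onto $V$.

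The first lemma is the standard Gaussian completion of a martingale.

**Lemma 1.** For $\gamma\ge1+\delta$, the vector $Z_\gamma=Z+(\gamma I-\hat\Sigma)^{1/2}G$ has law $N(0,\gamma I)$. For every fixed unit vector $u$ and fixed orthogonal projection $Q$,
$$
E\|\zeta\|^2\le\frac{(1+\delta)K}n,\qquad E\|\zeta\|^4\le\frac{CK^2}{n^2},\qquad E(u'\zeta)^2\le\frac2n,
$$
$$
E\Big(\zeta'Q\zeta-\frac{\operatorname{tr}Q}n\Big)^2\le\frac{C(K+\delta^2K^2)}{n^2}.
$$

**Proof.** Successive conditioning in Assumption 1 gives $E\exp(b'Z-b'\hat\Sigma b/2)=1$ for all $b\in\mathbb R^K$. Hence $E\exp(b'Z_\gamma)=\exp(\gamma\|b\|^2/2)$.

Take $\gamma=1+\delta$. Since $Z=E(Z_\gamma\mid S)$, Jensen's inequality gives the first three bounds. For the last, use
$$
Z'QZ-\operatorname{tr}(Q\hat\Sigma)=E(Z_\gamma'QZ_\gamma-\gamma\operatorname{tr}Q\mid S),
$$
together with $\operatorname{Var}(Z_\gamma'QZ_\gamma)\le2\gamma^2K$ and $|\operatorname{tr}(Q\hat\Sigma)-\operatorname{tr}Q|\le\delta K$. ∎

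**Lemma 2.**

(a) If $\hat w^*$ minimizes $F(w,S)$ over $W$, the regret of $\hat w$ is at least $\|\hat\theta(\hat w)-\hat\theta(\hat w^*)\|^2$. For $W=\mathbb R^M$ it equals $\|\hat\theta(\hat w)-\Pi\theta\|^2$. In that case, under a prior, its conditional expectation given any $\mathcal G\supset\sigma(S)$ is at least $\operatorname{Var}(u'\theta\mid\mathcal G)$ for every $\mathcal G$-measurable unit vector $u\in V$.

(b) Let $\Delta_m=\hat\theta-\hat\theta_m$ and $b_m=Q_m\hat\theta$. Then $\|\Delta_m-b_m\|\le2\delta\|b_m\|$.

(c) Write $\hat\theta=(\hat\beta',\hat t)'$, and let $q$ be the coefficient vector in the sample regression of covariate $K$ on the others. In $\mathcal M_2$ and $\mathcal M_3$,
$$
\hat\theta_1=((\hat\beta+\hat tq)',0)'.
$$
If $\hat t$ and the fitted coefficient of model $\{K\}$ are nonzero, then $V=\operatorname{span}\{\hat\theta,(-q',1)'\}$ for $\mathcal M_2$, and $V=\operatorname{span}\{\hat\theta,(q',0)',\iota_K\}$ for $\mathcal M_3$.

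**Proof.** The vector $\hat\theta(\hat w^*)$ is the projection of $\theta$ onto a closed convex set, which gives the first two claims in (a). The third follows from $u'\Pi\theta=u'\theta$.

For (b), $Q_m\Delta_m=b_m$, and the normal equations give $(I-Q_m)\hat\Sigma\Delta_m=0$. Thus
$$
\|\Delta_m-b_m\|\le\delta\|\Delta_m\|\le\delta\|b_m\|+\delta\|\Delta_m-b_m\| .
$$
Part (c) follows from the omitted-variable formula. ∎

**Lemma 3.** For $d\ge23$ there are $a\in[1/4,4]$ and a set $\mathcal C\subset\{-1,1\}^d$ with minimum Hamming distance at least $d/4$ that have the following property. Let $\omega$ be uniform on $\mathcal C$, and let $p(b)$ be the expected largest posterior probability after observing $b\omega+G$. Then
$$
p(a)=1/2,\qquad p(a+r)\ge\Phi(r\sqrt d/2)\quad(r\ge0),
$$
where $\Phi$ is the standard normal distribution function.

**Proof.** Take a maximal multiplicative subgroup $\mathcal C$ with minimum distance at least $d/4$. Every sign vector is at distance less than $d/4$ from $\mathcal C$, since otherwise its coset could be adjoined. Hoeffding's inequality then gives $|\mathcal C|\ge e^{d/8}$. This is the Gilbert–Varshamov argument.

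The number $p(b)$ is the success probability of nearest-neighbour decoding. By the group symmetry,
$$
p(b)=P\{H(G)<b\},\qquad H(z)=\max_{\omega\in\mathcal C\setminus\{\mathbf 1\}}\frac{2z'(\omega-\mathbf 1)}{\|\omega-\mathbf 1\|^2}.
$$
The function $H$ is $2/\sqrt d$-Lipschitz, and $H(G)$ has no atoms. Markov's inequality gives $p(4)\ge P(\|G\|^2<4d)\ge3/4$. Fano's inequality gives $p(b)\le(b^2d/2+\log2)/(d/8)$, so $p(1/4)<1/2$. Thus $p(a)=1/2$ for some $a\in[1/4,4]$.

By Gaussian isoperimetry, the $s$-neighbourhood of a set of Gaussian measure $1/2$ has measure at least $\Phi(s)$. Apply this to $\{H\le a\}$ with $s=r\sqrt d/2$. ∎

In the next two lemmas we use Algorithm 1 and the prior (1), with $K\ge24$ and $n\ge C_0K$. For large $C_0$ we have $\|\beta-\beta^0\|\le1$, and hence $\|\beta\|\le3$. Let $\mathcal F$ be generated by the observations in Steps 1 and 2. By optional stopping, the law of $\omega$ given $\mathcal F$ is $\pi_T$.

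**Lemma 4.** The event $\mathcal E=\{\rho\le p_T\le1-\rho\}$ has probability at least $\rho$. On $\mathcal E$, for every $\mathcal F$-measurable diagonal matrix $D\succeq I/2$,
$$
\operatorname{Var}(v'D\beta\mid\mathcal F)\ge\frac{\rho d}{512n}.\tag{3}
$$

**Proof.** Run Step 2 to its end without stopping. Then $Ep_0=p(a)$ and $Ep_{dN}=p(a\sqrt{1+h})$. Since $a\sqrt{1+h}\ge a+h/12$ and $h\sqrt d\le1$, Lemma 3 gives
$$
E(p_{dN}-p_0)\ge\Phi(h\sqrt d/24)-\tfrac12\ge h\sqrt d/72=3\rho .
$$

Say that step $i$ is a jump if $p_{i-1}<\rho$ and $p_i>1-\rho$. After subtracting the known contribution of $\beta^0$, the response at this step has the form $\tilde y=b\omega_j+e$. Here $b=a\sqrt{h/N}\le1$ for large $C_0$. The step multiplies each posterior probability by at most $\exp(2b|\tilde y|)$. Since $(1-\rho)/\rho>\exp(4)$, a jump requires $b|\tilde y|>2$, and hence $b|e|>1$. The probability of any jump is therefore at most
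$$
3dNb^4\le768\,dh^2/N\le768\,h\sqrt d/N\le\rho
$$
for large $C_0$.

If there is no jump and the sequence $(p_i)$ never enters $[\rho,1-\rho]$, then $p_{dN}-p_0\le\rho$. Consequently $3\rho\le\rho+P(\mathcal E)+\rho$, which proves the first claim.

For every $\omega\ne\hat\omega$ in $\mathcal C$,
$$
\frac a{\sqrt n}\,v'D(\hat\omega-\omega)=\frac{2a}{\sqrt{nd}}\sum_{j:\,\omega_j\ne\hat\omega_j}D_{jj}\ge\frac1{16}\sqrt{\frac dn}.
$$
Conditioning on whether $\omega=\hat\omega$ bounds the variance below by $p_T(1-p_T)d/(256n)$. On $\mathcal E$, $p_T(1-p_T)\ge\rho/2$. ∎

**Lemma 5.** Put $t_1=t+\xi\epsilon v'\beta$, $\mathcal J=\{3/2\le t_1\le5/2\}$ and $\mathcal G=\sigma(S,t_1)$. Then $P(\mathcal J\mid\mathcal F)=1/2$. Given $\mathcal F$ and $\mathcal J$, the variables $\omega$, $\xi$, $t_1$ and the errors of Step 3 are independent, $\omega$ has law $\pi_T$, and $\xi$ and these errors retain their original laws. In particular, on $\mathcal J$ the law of $\omega$ given $\mathcal G$ is $\pi_T$.

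Moreover, $\hat\beta$ is $\mathcal F$-measurable and
$$
\hat t=t_1+\bar e-\xi\epsilon v'\hat\beta,\qquad q=\xi\epsilon_1\Gamma^{-1}v,\tag{4}
$$
where $\bar e\sim N(0,1/n)$ is a rescaled sum of the errors of Step 3, and $\epsilon_1\in[\epsilon/2,\epsilon]$ is $\mathcal F$-measurable.

**Proof.** We have $|\epsilon v'\beta|\le3/8$. Given $\mathcal F$, $\omega$, $\xi$ and the errors of Step 3, the density of $t_1$ therefore equals $1/2$ throughout $[3/2,5/2]$. This proves the independence statements. The observations in Step 3 are determined by $v$, $\xi$, $t_1$ and their errors, so the posterior of $\omega$ is unchanged.

Step 3 has a single design point, and it is the only one involving covariate $K$. The largest model fits its mean response exactly, so $\hat\beta$ is the least squares estimator from Steps 1 and 2. This gives the formula for $\hat t$. Equation (2) gives the formula for $q$, with $\epsilon_1=\epsilon/(1+\epsilon^2v'\Gamma^{-1}v)$. ∎

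**Proof of Theorem 2.1.** Part (a) follows from Lemma 1.

In (b) we may assume $K\ge10$, by (a). Condition on $X$. By Lemma 2(c), almost surely $V=U+\operatorname{span}(\hat\theta)$, where $U$ is determined by $X$ and has dimension at most two. Let $P$ project onto $U^\perp$, and put
$$
g=P\hat\theta,\qquad \mu=P\theta,\qquad \Lambda=P\hat\Sigma^{-1}P/n .
$$
Then $g\sim N(\mu,\Lambda)$. The matrix $\Lambda$ has rank $r\ge K-2$, and its nonzero eigenvalues lie in $[2/(3n),2/n]$.

The estimator $\hat\theta-(\operatorname{tr}\Lambda)\,g/\|g\|^2$ belongs to $V$ and has regret
$$
\|(I-P)\eta\|^2+\frac{(g'\eta-\operatorname{tr}\Lambda)^2}{\|g\|^2}.
$$
The first term has mean at most $4/n$. Put $L=\|\mu\|^2+K/n$. Since $g'\eta=\mu'\eta+\|P\eta\|^2$, Gaussian moment bounds give $E(g'\eta-\operatorname{tr}\Lambda)^4\le CL^2/n^2$. Also,
$$
E\|g\|^{-4}=\int_0^\infty s\,Ee^{-s\|g\|^2}ds\le\int_0^\infty s\Big(1+\frac{4s}{3n}\Big)^{-r/2}\exp\Big(-\frac{s\|\mu\|^2}{1+4s/n}\Big)ds .
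$$
For $s\le n$ the integrand is at most $se^{-csL}$, and the integral over $s>n$ is at most $Cn^2e^{-cnL}$. Hence $E\|g\|^{-4}\le CL^{-2}$. The Cauchy–Schwarz inequality bounds the mean of the second term by $C/n$. ∎

**Proof of Theorem 3.1.** *The laws.* In this proof let $N=\lfloor n/(2d)\rfloor$. Fix $\alpha>0$, a sign $\xi$, and numbers $r_{jl}$. For each $j\le d$ and $l\le N$, take two consecutive observations, with errors $e_{jl}$ and $\tilde e_{jl}$, at the design points
$$
(n/N)^{1/2}\iota_j\qquad\text{and}\qquad \alpha[u_{jl}]\iota_j+\{n/(dN)\}^{1/2}\iota_K .
$$
Here $u_{jl}=\xi e_{jl}+r_{jl}$, and $[u]$ is $u$ clipped to $[-\alpha^{-1/2},\alpha^{-1/2}]$. Any remaining observations have $x=0$.

The pairs are independent, and Assumption 1 holds. As $\alpha\to0$, $\hat\Sigma\to I$ uniformly over all values of the $u_{jl}$. Thus Assumption 2 holds for small $\alpha$.

*The prior.* Let $\theta\sim N(0,\tau^2I)$, let $\xi$ be a uniform sign, and let $\gamma_{jl}$ be standard normal, all independent. With bars denoting averages over $l$, put
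$$
r_{jl}=\alpha^{-1/4}(\gamma_{jl}-\bar\gamma_j)-\xi(nN)^{-1/2}\tau^{-2}\beta_j .
$$
Define $g\in\mathbb R^K$ by
$$
g_j=\beta_j+(nN)^{-1/2}\sum_le_{jl}\quad(j\le d),\qquad g_K=t+(ndN)^{-1/2}\sum_{j,l}\tilde e_{jl}.
$$
Then $g\mid\theta\sim N(\theta,I/n)$. With $s=n\tau^2/(1+n\tau^2)$, the vector $\phi=\theta-sg$ has law $N(0,sI/n)$ and is independent of $g$. Direct summation gives
$$
\sum_lu_{jl}=-\xi\sqrt{nN}\,\phi_j/s .\tag{5}
$$

*The risk of an estimator.* Give the statistician the responses and the unclipped $u_{jl}$, which together determine $S$. Form an ideal experiment by making two changes.

First, delete $\alpha[u_{jl}]\beta_j$ from the second response of each pair. Conditionally on all variables except the $\tilde e_{jl}$, this shifts a standard normal vector by a vector of norm at most $\sqrt{\alpha N}\|\beta\|$.

Second, delete $\xi(e_{jl}-\bar e_j)$ from $u_{jl}$. Conditionally on all variables except the $\gamma_{jl}$, this shifts the Gaussian array $\alpha^{-1/4}(\gamma_{jl}-\bar\gamma_j)$ within its supporting subspace. The expected norm of the shift is at most $\sqrt n$.

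Thus the total variation distance between the two joint laws of $\theta$ and the data tends to zero with $\alpha$.

The ideal data are equivalent to $g$, $(\xi\phi_j)_{j\le d}$, and centered errors and masks that are independent of $(\theta,g,\xi)$. The change $(\phi,\xi)\mapsto(-\phi,-\xi)$ preserves both the joint law and these data. Hence the posterior mean of $\theta$ is $sg$, and the Bayes risk is $E\|\phi\|^2=sK/n$.

The Bayes risk in the actual experiment tends to the same value. Indeed, the Bayes risk for a bounded function of $\theta$ is Lipschitz in total variation. Truncating $\theta$ changes the square root of the Bayes risk by at most the $L^2$ truncation error, uniformly over experiments.

*The risk of the oracle.* Fix the underlying random variables and let $\alpha\to0$. The clipping eventually has no effect, $\hat\theta\to g$, and the coefficient of model $\{K\}$ tends to $g_K$, which is nonzero almost surely. By (5),
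$$
q_j/\alpha\to-\xi\phi_j/(s\sqrt d).
$$
By Lemma 2(c), for small $\alpha$ the space $V$ contains
$$
\big((s\hat\beta-\xi s\sqrt d\,q/\alpha)',\ t\big)',
$$
and this vector tends to $\theta$. The oracle loss $\|\theta-\Pi\theta\|^2$ therefore tends to zero. It is bounded by $\|\theta\|^2$, so its expectation also tends to zero.

The left side in the theorem is consequently at least $sK/n$. Let $\tau\to\infty$. The upper bound is Theorem 2.1(a). ∎

**Proof of Corollary 3.1.** Put $n_1=\lfloor n/4\rfloor$ and $\delta_1=\delta/8$. Use the laws in the preceding proof with $n_1$ observations. Take $\alpha$ so small that their normalized Gram matrix $A$ is within $\delta_1$ of $I$ for all values of the $u_{jl}$.

Append $n_1$ observations determined by a fair coin. On heads their covariates are zero. On tails their outer products sum to $2n_1\{(1+\delta_1)I-A\}$, which is positive semidefinite. Pad the block to length $n$ with zero covariates. Multiply all covariates by $b=\{n/(n_1(1+\delta_1))\}^{1/2}$ and divide $\theta$ by $b$.

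Concatenate independent copies of this block in both time directions, and apply a uniform random shift. The resulting process is strictly stationary, satisfies Assumption 1, and has $E(x_ix_i')=I$.

A window of length $n$ contains each of the original $n_1$ positions once, and appended observations from at most two blocks. Its Gram matrix lies between $(1-\delta_1)I/(1+\delta_1)$ and $(1+9\delta_1)I/(1+\delta_1)$. Assumption 2 follows.

With probability at least $1/4$, the window starts after position $2n_1$ of a block and the next block has heads. This event depends only on the shift and the coin. On it, the window consists of the original experiment, rescaled, together with independent noise. Regret is nonnegative, and the preceding Bayesian bound also covers randomized rules. The minimax regret is therefore at least $K/(4n_1b^2)\ge K/(4n)$. ∎

**Proof of Theorem 3.2.** For (a), use Algorithm 1 with $\beta^0=0$. Both coefficients in Lemma 2(c) are nonzero almost surely, because of the independent term $\bar e$. By (4), $V$ contains $((\Gamma^{-1}v)',0)'$, whose norm is at most one. Lemmas 2(a), 4 and 5, with $D=\Gamma^{-1}$, bound the Bayes regret of every rule below by
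$$
P(\mathcal E\cap\mathcal J)\,\frac{\rho d}{512n}\ge\frac{\rho^2d}{1024n}\ge c\min\{1,\delta^2K\}\frac Kn .
$$

For (b), Theorem 2.1(a) allows us to assume that $(\delta^2K)^{1/4}+M^{1/2}K^{-1/4}$ is below a small universal constant. Put $\vartheta=\sqrt n\,\theta$, $\lambda=1-\delta$ and $\gamma=1+\delta$. Fix a finitely supported prior $\pi$ on $\vartheta$. Let $\mu=E(\vartheta\mid S)$ and $\mathsf m_S=E\|\vartheta-\mu\|^2$. Let $\mathsf m(b)\le K/b$ be the Bayes risk when the observation is $\vartheta+b^{-1/2}G$.

*Step 1: reduction to a difference of Bayes risks.* For $\nu>0$, put $B=(\gamma+\nu)I-\hat\Sigma\succeq\nu I$, and add the observation $Y=B\vartheta+B^{1/2}G$. The feedback rule cancels from likelihood ratios. Thus the posterior given $(S,Y)$ is the posterior for the Gaussian observation $\vartheta+Z_{\gamma+\nu}/(\gamma+\nu)$. By Lemma 1, its mean $\mu^+$ has risk $\mathsf m(\gamma+\nu)$.

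Comparison with the estimator $B^{-1}Y$ gives $E\|\Pi(\vartheta-\mu^+)\|^2\le M/\nu$. By orthogonality of conditional expectations,
$$
E\|\Pi(\vartheta-\mu)\|^2\le\frac M\nu+E\|\mu^+-\mu\|^2=\frac M\nu+\mathsf m_S-\mathsf m(\gamma+\nu).\tag{6}
$$

*Step 2: changing the noise level.* If $r=b_1^2/b_0^2-1$ and $Kr^2\le1/2$, the chi-square divergence of $N(0,b_1^2I)$ from $N(0,b_0^2I)$ is $(1-r^2)^{-K/2}-1\le2Kr^2$. Hence, for any square-integrable function $\varphi$,
$$
|E\varphi(\vartheta,b_1G)-E\varphi(\vartheta,b_0G)|\le\sqrt{2K}\,|r|\,\{E\varphi(\vartheta,b_0G)^2\}^{1/2}.\tag{7}
$$
At precision $b\ge1/2$, the error of the posterior mean is, up to sign, $b^{-1/2}\{G-E(G\mid\vartheta+b^{-1/2}G)\}$. The fourth moment of its norm is therefore at most $CK^2$. Applying the Bayes estimator for precision $\gamma+\nu$ to data of precision $\lambda$, we obtain from (7) that
$$
\mathsf m(\lambda)-\mathsf m(\gamma+\nu)\le CK^{3/2}(\delta+\nu),\tag{8}
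$$
provided $(\delta+\nu)\sqrt K$ is sufficiently small.

*Step 3: removing the feedback.* Define
$$
\psi(z,A)=\log\sum_{\vartheta_1}\pi(\vartheta_1)\exp\Big\{z'(\vartheta_1-\vartheta)-\tfrac12(\vartheta_1-\vartheta)'A(\vartheta_1-\vartheta)\Big\},\qquad f(x,b)=E\psi(xG,bI).
$$
The function $\psi$ is convex in $z$ and decreasing in $A$, and $\nabla_z\psi(Z,\hat\Sigma)=\mu-\vartheta$. Since $Z=\hat\Sigma(\sqrt n\,\hat\theta-\vartheta)$, conditioning on $S$ gives
$$
EZ'(\mu-\vartheta)=E(\mu-\vartheta)'\hat\Sigma(\mu-\vartheta)\ge\lambda\mathsf m_S .
$$

Take $s=\delta^{1/2}K^{-1/4}$. Then $s\ge\delta$, and $s\sqrt K$ is small. Put $x=(1+s)\sqrt\gamma$. By convexity,
$$
s\lambda\mathsf m_S\le E\psi((1+s)Z,\hat\Sigma)-E\psi(Z,\hat\Sigma)\le f(x,\lambda)-f(\sqrt\gamma,\gamma).\tag{9}
$$
For the first term of the last inequality, replace $\hat\Sigma$ by $\lambda I$, then replace $Z$ by $Z_\gamma$ using Jensen's inequality. For the second, apply Jensen's inequality to the identity
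$$
E\{e^{\psi(Z_\gamma,\gamma I)}\mid S,\vartheta\}=e^{\psi(Z,\hat\Sigma)} .
$$

The quantity $-f(\sqrt b,b)$ is the mutual information between $\vartheta$ and $\sqrt b\,\vartheta+G$. Its derivative in $b$ is $\mathsf m(b)/2$ (Guo et al., 2005). Therefore
$$
f(\sqrt\lambda,\lambda)-f(\sqrt\gamma,\gamma)\le2\delta K .
$$
Convexity of $f(\cdot,\lambda)$ and Gaussian integration by parts give
$$
f(x,\lambda)-f(\sqrt\lambda,\lambda)\le x(x-\sqrt\lambda)\,E\operatorname{tr}\nabla_z^2\psi(xG,\lambda I).
$$
With $\sqrt\lambda$ in place of $x$, this trace is the trace of the posterior covariance at precision $\lambda$. It has mean $\mathsf m(\lambda)$ and second moment at most $CK^2$. By (7), the last expectation is at most $\mathsf m(\lambda)+CK^{3/2}s$.

Finally, $x(x-\sqrt\lambda)\le s\lambda+C(\delta+s^2)$. Substitution in (9) yields
$$
\mathsf m_S\le\mathsf m(\lambda)+CK(\delta/s+s\sqrt K)\le\mathsf m(\lambda)+CK(\delta^2K)^{1/4}.\tag{10}
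$$
Choose $\nu=M^{1/2}K^{-3/4}$. Equations (6), (8) and (10), divided by $n$, give the claimed bound for the Bayes regret of $\Pi\mu/\sqrt n$, uniformly over $\pi$.

*Step 4: one rule for all $\theta$.* We use the minimax theorem of Fan (1953) in the following form. The minimum over a compact convex set and the supremum over a convex set can be interchanged for a function that is convex and lower semicontinuous in the first variable and affine in the second.

All $P_\theta$ are equivalent to $P_0$. Consider the estimators $\hat\theta+\Delta(S)$ with $\Delta(S)\in V$ and $\|\Delta(S)\|\le L$. These functions $\Delta$ form a closed, bounded and convex subset of $L^2(P_0)$, which is weakly compact. On this set, each risk $E_\theta\|\Delta+\Pi\eta\|^2$ is convex and norm continuous, hence weakly lower semicontinuous. The minimax risk in this class thus equals the supremum of its Bayes risks over finitely supported priors.

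Projecting the Bayes choice of $\Delta$ onto the ball of radius $L$ keeps it in $V$. It increases the root risk by at most
$$
\{E(\|\eta\|-L)_+^2\}^{1/2}\le(E\|\eta\|^4)^{1/2}/L .
$$
By Lemma 1 this tends to zero uniformly as $L\to\infty$. Every measurable estimator in $V$ is given by measurable weights, through a Moore–Penrose inverse. ∎

**Proof of Theorem 3.3.** For (a), use Algorithm 1 with $\|\beta^0\|=\sqrt{2\kappa}+4\sqrt{d/n}$. Under (1), $\|\theta\|\le5$ and $\|\beta\|^2\ge2\kappa$. Dividing the determinant by the trace gives
$$
\lambda_{\min}(\Theta'\Theta)\ge\frac{\|\beta\|^2t^2}{2\|\beta\|^2+t^2}\ge\frac{2\kappa}{4\kappa+1}\ge\kappa .
$$
Thus the prior is supported on the required family.

Since $\delta^2\ge1/K$, we have $\rho\ge c$. Lemma 1 gives $E\|\hat\beta-\beta^0\|^2\le CK/n$. By Markov's inequality and Lemmas 4 and 5, for a suitable $C_1$ the event
$$
\mathcal E_1=\mathcal E\cap\{\|\hat\beta-\beta^0\|\le C_1\sqrt{K/n}\}\cap\mathcal J\cap\{|\bar e|\le1/8\}\tag{11}
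$$
has probability at least $c$. It is $\mathcal G$-measurable. For large $C_0$, on $\mathcal E_1$ we have $\|\hat\beta-\beta^0\|\le1$. By (4) and $\delta^2\ge K/n$, we then also have
$$
1\le\hat t\le3,\qquad \|\hat\theta_1\|^2\le C(\kappa+\delta^2).
$$

For $u\in\mathbb R^d$, let $\operatorname{sd}(u)$ be the standard deviation of $u'\beta$ under $\pi_T$. This is a seminorm. Put $g=\Gamma^{-1}v$. For all $t_+,t_-\ge1$,
$$
\operatorname{sd}(\hat\beta+\epsilon_1t_+g)+\operatorname{sd}(\hat\beta-\epsilon_1t_-g)\ge\epsilon\operatorname{sd}(g).
$$
Hence, given $\mathcal F$, at least one value of $\xi$ satisfies $\operatorname{sd}(\hat\beta+\xi\epsilon_1rg)\ge\epsilon\operatorname{sd}(g)/2$ for all $r\ge1$. That value has conditional probability $1/2$ on $\mathcal E_1$. Apply Lemma 2(a) in the direction of $\hat\theta_1$, and use (3) with $D=\Gamma^{-1}$. The Bayes regret is at least
$$
c\,\frac{\delta^2}{\kappa+\delta^2}\,\frac Kn ,
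$$
which proves (a).

For (b), the regret of the largest model is $\|\Pi\eta\|^2$. Write $(\hat\theta_1,\dots,\hat\theta_M)=\Theta+R$, and let $\Pi_0$ project onto the column space of $\Theta$. By Lemma 2(b), each column of $R$ has norm at most $\|\eta\|+2\delta\|\hat\theta\|\le2\|\eta\|+10\delta$.

If $\|R\|\le\sqrt\kappa/2$, every unit vector $(\Theta+R)w$ has $\|w\|\le2/\sqrt\kappa$ and $\|\Theta w\|\le2$. Therefore
$$
\|\Pi\eta\|\le2\|\Pi_0\eta\|+2\kappa^{-1/2}\|R\|\,\|\eta\| .
$$
This inequality is trivial if $\|R\|>\sqrt\kappa/2$. Lemma 1 now gives
$$
E\|\Pi\eta\|^2\le\frac{C(M+\delta^2K)}n+\frac{CM}\kappa\Big(\delta^2+\frac Kn\Big)\frac Kn\le\frac{CM\delta^2}\kappa\,\frac Kn .
$$
Combine this with Theorem 2.1(a). ∎

**Proof of Theorem 3.4.** For (a), put $\Delta(w)=\sum_m w_m\Delta_m$ and $\bar\delta=\delta+K^{-1/2}$. Up to terms not depending on $w\in W^0$, the risk and the Mallows criterion divided by $n$ are
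$$
\ell(w)=\|\Delta(w)\|^2-2\Delta(w)'\eta,\qquad \hat\ell(w)=\Delta(w)'\hat\Sigma\Delta(w)-\frac2n\sum_m w_m\operatorname{tr}Q_m .
$$
Both vanish at the largest model. Hence their minimizers satisfy
$$
\|\Delta(\hat w^*)\|\le2\|\eta\|,\qquad \|\Delta(\hat w)\|^2\le4K/n .\tag{12}
$$
In particular, the expected regret is at most $CK/n$. This proves the claim when $4\delta\sqrt M>1$.

Suppose $4\delta\sqrt M\le1$. The weights and the inner products $b_m'b_k$ are nonnegative. Together with Lemma 2(b), this gives
$$
\sum_m w_m\|b_m\|\le\sqrt M\Big\|\sum_m w_mb_m\Big\|\le\sqrt M\|\Delta(w)\|+\frac12\sum_m w_m\|b_m\| .
$$
Thus $\sum_m w_m\|b_m\|\le2\sqrt M\|\Delta(w)\|$. This is the inequality that fails for unrestricted weights.

Let $u_m$ be a unit vector in the direction of $Q_m\theta$, or zero if $Q_m\theta=0$. Put
$$
A=3\delta\|\eta\|+\max_m|u_m'\zeta|,\qquad B=A\|\eta\|+\max_m|\zeta'Q_m\zeta-\operatorname{tr}Q_m/n| .
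$$
We have $\|Q_m\theta\|\le\|b_m\|+\|\eta\|$ and
$$
\Delta_m'\eta=(\Delta_m-b_m)'\eta+b_m'(\eta-\zeta)+\theta'Q_m\zeta+(\eta-\zeta)'Q_m\zeta+\zeta'Q_m\zeta .
$$
It follows that $|\Delta_m'\eta-\operatorname{tr}Q_m/n|\le A\|b_m\|+B$, and so
$$
|\ell(w)-\hat\ell(w)|\le\delta\|\Delta(w)\|^2+4\sqrt M\,A\|\Delta(w)\|+2B .
$$
The regret is at most the sum of this bound at $\hat w$ and at $\hat w^*$. By Lemma 1, $EA^2\le CM\bar\delta^2K/n$ and $EB\le C\sqrt M\,\bar\delta K/n$. Equation (12) and the Cauchy–Schwarz inequality complete the proof of (a).

For (b), use Algorithm 1 with $\beta^0=0$ and the event $\mathcal E_1$ in (11). The bounds $P(\mathcal E_1)\ge c$ and $\hat t\ge1$ did not use $\delta^2\ge K/n$. Put $u=(-q',1)'$, so that $1\le\|u\|^2\le2$. The averaged fits are $\hat\theta-w_1\hat tu$ with $0\le w_1\le1$. By (4),
$$
U:=u'\eta=\bar e-\xi(\epsilon v+\epsilon_1\Gamma^{-1}v)'(\hat\beta-\beta).
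$$

On $\mathcal E_1$, $|U|\le1/8+4\epsilon\le\hat t$. Hence the oracle fit is $\hat\theta-U_+u/\|u\|^2$, where $U_+$ and $U_-$ denote the positive and negative parts of $U$. By Lemma 2(a), the conditional expected regret given $\mathcal G$ is at least $\operatorname{Var}(U_+\mid\mathcal G)/2$ on this event.

By Lemma 5, reversing the signs of $\xi$ and $\bar e$, with $\mathcal F$, $\omega$ and $t_1$ held fixed, preserves the law on $\mathcal E_1$. It exchanges $U_+$ and $U_-$. Finally, (3) with $D=I+(\epsilon_1/\epsilon)\Gamma^{-1}$ gives, on $\mathcal E_1$,
$$
\operatorname{Var}(U_+\mid\mathcal G)+\operatorname{Var}(U_-\mid\mathcal G)\ge\tfrac12\operatorname{Var}(U\mid\mathcal G)\ge c\,\delta^2K/n .
$$
Taking expectations over $\mathcal E_1$ proves (b). ∎

## References

Bellec, P.C., 2018. Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30–59.

Burnashev, M.V., 1976. Data transmission over a discrete channel with feedback: random transmission time. *Problems of Information Transmission* 12, 250–265.

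Chaum, D., 1988. The dining cryptographers problem: unconditional sender and recipient untraceability. *Journal of Cryptology* 1, 65–75.

Cheng, T.-C.F., Ing, C.-K., Yu, S.-H., 2015. Toward optimal model averaging in regression models with time series errors. *Journal of Econometrics* 189, 321–334.

Elder, S., 2016. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

Fan, K., 1953. Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 42–47.

Guo, D., Shamai, S., Verdú, S., 2005. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51, 1261–1282.

Hansen, B.E., 2007. Least squares model averaging. *Econometrica* 75, 1175–1189.

Hansen, B.E., Racine, J.S., 2012. Jackknife model averaging. *Journal of Econometrics* 167, 38–46.

James, W., Stein, C., 1961. Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability* 1, 361–379.

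Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., Wainwright, M.J., 2021. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lai, T.L., Wei, C.Z., 1982. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10, 154–166.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., Zhang, C.-H., 2023. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

Mikusheva, A., Sølvsten, M., 2024. Linear regression with weak exogeneity. arXiv:2308.08958.

Peng, J., 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Tillich, J.-P., Zémor, G., 2004. The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel. *IEEE Transactions on Information Theory* 50, 328–331.

Tsybakov, A.B., 2003. Optimal rates of aggregation. In: *Learning Theory and Kernel Machines*. Springer, 303–313.

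Zhang, X., Wan, A.T.K., Zou, G., 2013. Model averaging by jackknife criterion in models with dependent data. *Journal of Econometrics* 174, 82–94.

Zhu, H., Zou, G., 2023. Stability and $L_2$-penalty in model averaging. arXiv:2311.13827.
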